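\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{lemmaS}{Lemma S1}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Minimax Rates for Label Recovery in the\\ Sparse Hub Model and Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hub model, each observed group of individuals is assembled by one of its members, the \textit{hub}, whose identity is not recorded. \citet{he2024} proved that the hubs can be estimated consistently, with or without a null component for hubless groups. Their sufficient conditions involve high powers of the size $K$ of the hub set. This paper finds the minimax error rate up to the values of constants. We keep three of their four assumptions: every label has of order $N$ groups, all joining probabilities have the same small order $d$, and every hub is preferred by $\ell$ of the $n$ nodes. The fourth assumption, which forces $dK=O(1)$, is dropped. For $N$ above a constant, the minimax fraction of mislabeled groups is bounded above and below by constant multiples of $\min\{1,dKe^{-J}\}$, where
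\[
J=a\min\Big\{d\ell,\ \frac{d\ell^2}{n}\big(e^{adN}-1\big),\ N\log\frac1d\Big\}
\]
and the constant $a$ differs between the two bounds. With the null component, the upper bound has $dK+1$ in place of $dK$. The upper bound is attained by an exhaustive search with no tuning parameters, which recovers every label with probability tending to one under the conditions previously used for consistency. We also weaken the conditions for the maximum profile likelihood estimator and, for the model without the null component and with the fourth assumption, give a polynomial-time estimator. Finally, under logarithmic signal conditions, we prove consistent selection of a hub set of unknown size when every node is a candidate.
\end{abstract}

\section{INTRODUCTION}

Many studies of social structure record which individuals were seen together, and not who is tied to whom. The network must then be inferred from a list of groups. \citet{zhao2019} introduced the hub model for this purpose. A hub is chosen for each group, and the other nodes join independently, with probabilities given by the hub's row of an unknown matrix $A$. If the hubs were recorded, $A$ could be estimated by sample proportions. The statistical difficulty is therefore to recover the hub label of each group.

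\citet{he2024}, building on \citet{zhao2020}, developed the theory of an asymmetric version of the model and of a variant that allows hubless groups. Their consistency theorems concern $T$ groups on $n$ nodes with a hub set of size $K$. They assume that the labels are balanced ($H_1$), that the off-diagonal entries of $A$ have order $d\to0$ ($H_2$), that each hub is preferred by $\ell=vn/K$ followers ($H_3$), and that hub set members join groups they do not lead with probability $O(1/K)$ ($H_4$). They prove that the maximum profile likelihood estimator mislabels a vanishing fraction of the groups if
\begin{equation}\label{old0}
\frac{dvT}{K^2\log T}\to\infty
\quad\text{and}\quad
\frac{dv^2n}{K^2\log K\,(\log^2T+\log^2d)}\to\infty
\end{equation}
in the asymmetric model (their Theorem 3), and if
\begin{equation}\label{old1}
\frac{dvT}{K^4\log T}\to\infty
\quad\text{and}\quad
\frac{dv^2n}{K^6\log K\,(\log^2T+\log^2d)}\to\infty
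\end{equation}
in the model with the null component (their Theorem 5). To our knowledge these are the best conditions available for label consistency in the two models, and no lower bound has been given.

We pursue three goals. The first is to find how accurately the labels can be recovered by any method. Under $H_1$--$H_3$, with $d$ below a constant and $T/K$ above a constant, Theorems \ref{thm:upper} and \ref{thm:lower} give upper and lower bounds on the minimax error whose exponents have the same form. No upper bound on $dK$ is needed, so a group may contain a diverging number of hub set members. The bounds also cover samples so small that most followers are never seen with a given hub. The main tool is a test between two complete label assignments. Its error exponent is proportional to the number of groups on which the assignments differ, although the test has to learn from the same data which followers are informative.

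The second goal concerns two specific procedures. Under $H_1$--$H_3$, the profile likelihood estimator is consistent in both models as soon as $dvT/K^2\to\infty$ and $dvn/(K\log K)\to\infty$ (Theorem \ref{thm:profile}). The null component thus costs no additional power of $K$. For the asymmetric model under $H_1$--$H_4$, a polynomial-time algorithm attains the bound of Theorem \ref{thm:upper} up to an additive term that is exponentially small in $T/K$ (Theorem \ref{thm:fast}).

The third goal is to estimate the hub set. \citet{he2024} proposed a penalized likelihood method and left selection consistency for future work. With a different method, we prove selection consistency under $H_1$--$H_3$ and logarithmic signal conditions (Theorem \ref{thm:select}). Neither $K$ nor a list of potential hubs has to be supplied.

\section{HUB MODEL AND VARIANTS}

\subsection{Model setup}

The nodes are $1,\dots,n$. The hub set is $V_0=\{1,\dots,K\}$ with $K\ge2$ (written $n_L$ by \citealp{he2024}), and the other nodes are \textit{followers}. The hub set is known until Section \ref{sec:unknown}. For the \textit{asymmetric hub model} put $\iota=0$ and $\I=\{1,\dots,K\}$. For the \textit{hub model with the null component} put $\iota=1$ and $\I=\{0,1,\dots,K\}$, where label $0$ marks a hubless group.

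Group $t\in\{1,\dots,T\}$ has true label $z_*^{(t)}\in\I$, and $G_j^{(t)}$ is the indicator that it contains node $j$. Given $z_*$, all these indicators are independent and
\[
\PP(G_j^{(t)}=1)=A_{z_*^{(t)},j},\qquad A_{ii}=1\ \text{ for } i\in V_0.
\]
\textit{Class} $i$ is the set of groups with true label $i$, and $t_{i*}$ is its size. Let $N=T/|\I|$ be the average class size. The assumptions of \citet{he2024} for the two models can be written together as follows.
\begin{itemize}
\item[$H_1$:] $\cmin N\le t_{i*}\le\cmax N$ for all $i\in\I$.
\item[$H_2$:] $A_{ij}=s_{ij}d$ with $\smin\le s_{ij}\le\smax$ for all $i\in\I$ and $j\ne i$.
\item[$H_3$:] Each $i\in V_0$ has a set $V_i$ of at least $\ell=vn/K$ followers with $s_{ij}-s_{kj}\ge\tau$ for all $j\in V_i$ and $k\in\I\setminus\{i\}$.
\item[$H_4$:] $A_{ik}\le c_0/K$ for all $i\in\I$ and $k\in V_0\setminus\{i\}$.
\end{itemize}
Here $0<\cmin<1<\cmax$ and $\smin,\tau>0$. By rounding up we take $\ell$ to be a positive integer. The sets $V_i$ are necessarily disjoint, so $H_2$ and $H_3$ require $K(\ell+1)\le n$ and $\smin+\tau\le\smax$, and we assume both.

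The letters $c$ and $C$ denote positive constants that depend only on $\cmin,\cmax,\smin,\smax,\tau$, unless stated otherwise, and may change from line to line. \textit{Throughout the paper we assume $N\ge N_0$ and $d\le d_0$, where $N_0$ is a sufficiently large and $d_0$ a sufficiently small constant of this kind.} Both requirements eventually hold in the asymptotic setting of \eqref{old0} or \eqref{old1}.

Let $\dist(z,z')$ be the number of groups on which two label assignments differ. Labels are not permuted in this count. For an estimator $\hat z$ let $T_e=\dist(\hat z,z_*)$, and define the minimax risk
\[
R=\inf_{\hat z}\ \sup_{(z_*,A)\text{ satisfying }H_1\text{--}H_3}\ \EE\,T_e/T .
\]
Thus $z_*$ is treated as a parameter. If the labels are random, our upper bounds apply conditionally on any realization that satisfies $H_1$.

An assignment $z$ is \textit{feasible} if every group $t$ with $z^{(t)}\ne0$ contains the node $z^{(t)}$. The true assignment is feasible. Consider the rule that gives each group the label of any hub set member it contains, or $0$ if there is none. It can err only on a group that contains a hub set member other than the group's own hub. Hence
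\begin{equation}\label{naive}
R\le\smax dK .
\end{equation}
Label consistency is therefore automatic if $dK\to0$, whereas $H_2$ and $H_4$ imply $dK\le c_0/\smin$. Removing $H_4$ adds the whole range $dK\to\infty$.

\subsection{The minimax rate for hub labels}\label{sec:minimax}

For $a>0$ define
\begin{equation}\label{SJ}
S_a=a\,d\ell\,\min\Big\{1,\ \frac{\ell}{n}\big(e^{adN}-1\big)\Big\},
\qquad
J_a=\min\Big\{S_a,\ aN\log\frac1d\Big\}.
\end{equation}
The factor $d\ell$ is the information that one group carries about its label when $A$ is known. The minimum in $S_a$ is the share of this information that can be used when the sets $V_i$ must be learned from $N$ groups per hub. The term $N\log(1/d)$ is the information available for attaching the right node to a correctly assembled class. Both $S_a$ and $J_a$ increase with $a$. Moreover $\gamma S_a\ge S_{\gamma a}$ for $\gamma\le1$ and $\gamma S_a\le S_{\gamma a}$ for $\gamma\ge1$, so constant factors can be absorbed into the subscript.

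We first construct a test statistic. A \textit{design} consists of
\begin{itemize}
\item[(i)] disjoint \textit{training sets} $B_i$ of groups, indexed by labels and all of the same size $b$;
\item[(ii)] $q$ disjoint ordered pairs of groups outside the training sets, each pair carrying a \textit{tag} $(i,k)$ made of two distinct indices of training sets.
\end{itemize}
Let $X_{ij}=\sum_{t\in B_i}G_j^{(t)}$. For $0<\theta<1$, a pair $e=(t,t')$ with tag $(i,k)$, and a node $j$, put
\[
w_\theta(x,y)=\sign(x-y)\,1\big(|x-y|>\theta(x+y)\big),\qquad
\xi_{ej}=w_\theta(X_{ij},X_{kj})\big(G_j^{(t)}-G_j^{(t')}\big).
\]
The statistic of the design is
\begin{equation}\label{W}
W=\max_{r=1,2,\dots}\big(W_{2^{-r}}-r\big),\qquad
W_\theta=\frac{\big(\sum_{e,j}\xi_{ej}\big)_+^2}{2\sum_{e,j}\xi_{ej}^2},
\end{equation}
where $j$ runs over the followers and $0/0=0$. It is large when the training sets successfully predict how the two groups of each pair differ.

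\begin{lemma}\label{lem:test}
Assume $H_1$--$H_3$ and fix a design.
\begin{itemize}
\item[(a)] If the two groups of every pair have the same true label, then $\PP(W\ge x)\le e^{-x}$ for all $x\ge0$.
\item[(b)] If each $B_i$ lies in class $i$, each tag gives the true labels of its pair, and $b\ge\beta N$ with $\beta>0$, then $\EE e^{-W}\le Ce^{-qS_c}$. Here $c$ and $C$ may also depend on $\beta$.
\end{itemize}
Both statements remain true if $j$ in \eqref{W} runs over all $n$ nodes.
\end{lemma}

In part (b), every pair contributes the full exponent $S_c$, even when many pairs share the same training sets. This is what permits a union bound over all assignments.

Two assignments $z,z'$ determine a design $\mathcal D(z,z')$ as follows. Let $b$ be half the smallest number of groups on which $z$ takes one of its labels, rounded down. Consider the designs that have, for each label $i$ used by $z$, a training set $B_i\subset\{t:z^{(t)}=i\}$ of size $b$, and whose pairs $(t,t')$ satisfy
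\[
z^{(t)}\ne z^{(t')},\qquad z'^{(t)}=z'^{(t')},
\]
and are tagged $(z^{(t)},z^{(t')})$. Choose one with the most pairs, by a rule that does not look at the data. Its statistic, denoted $W(z,z')$, measures the evidence for $z$ against $z'$.

Call $z$ \textit{admissible} if it uses at most $|\I|$ labels and, for each $i\in\I$, gives no label $k\notin\{0,i\}$ to more than half of class $i$. Feasibility will imply admissibility outside an event of small probability. The next lemma takes over the role that $H_4$ plays in \citet{he2024}, and it treats the null component at the same time.

\begin{lemma}\label{lem:pairs}
Under $H_1$, if $z$ is admissible, then $\mathcal D(z_*,z)$ has at least $\frac{\cmin}{48\cmax}\dist(z,z_*)$ pairs.
\end{lemma}

We combine the tests in the manner of \citet{lecam1973} and \citet{birge2006}. For feasible $z\in\I^T$ let
\[
\rad(z)=\max\big\{\dist(z,z'):\ z'\in\I^T\text{ is feasible and }W(z',z)\ge W(z,z')\big\}.
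\]
The \textit{tournament estimator} $\tilde z$ is a feasible assignment that minimizes $\rad$. It uses no knowledge of $d$, $\ell$ or the constants in the assumptions. As defined, it requires an exhaustive search.

\begin{thm}\label{thm:upper}
Under $H_1$--$H_3$, in either model, the tournament estimator satisfies
\[
\EE\,T_e/T\le C\,(dK+\iota)\,e^{-J_c}.
\]
\end{thm}

\begin{thm}\label{thm:lower}
In either model,
\[
R\ge c\min\big\{1,\ dK\,e^{-J_C}\big\}.
\]
The same bound holds for the minimax risk over the parameters that satisfy $H_1$--$H_4$, whenever such parameters exist.
\end{thm}

For the asymmetric model, the two theorems give
\[
c\min\{1,dKe^{-J_C}\}\le R\le C\min\{1,dKe^{-J_c}\}.
\]
The same holds with the null component when $dK\ge1$. When $\iota=1$ and $dK<1$, Theorem \ref{thm:upper} and \eqref{naive} give $R\le C\min\{dK,e^{-J_c}\}\le C(dKe^{-J_c})^{1/2}$. Note that the constant $a$ also appears inside $e^{adN}$. The bounds therefore agree up to a constant factor in the exponent together with a constant factor in the sample size.

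In the nontrivial part of the setting of \citet{he2024}, we obtain the following criterion.

\begin{cor}\label{cor:iff}
Consider, in either model, a sequence of nonempty parameter sets defined by $H_1$--$H_4$ with fixed constants, $d\to0$ and $\liminf dK>0$. An estimator with $\EE\,T_e/T\to0$ uniformly over these sets exists if
\begin{equation}\label{iff}
d\ell\to\infty\quad\text{and}\quad\frac{d\ell^2}{n}\big(e^{adN}-1\big)\to\infty
\end{equation}
holds with $a=c$, and only if it holds with $a=C$. If $dN$ is bounded, such an estimator exists if and only if $d^2\ell^2N/n\to\infty$.
\end{cor}

For example, let $K\to\infty$, $v\asymp1$, $d\asymp1/K$ and $n\asymp K^\gamma$. Apart from logarithms, \eqref{old0} asks for $n\gg K^3$ and $T\gg K^3$, and \eqref{old1} asks for $n\gg K^7$ and $T\gg K^5$. By Corollary \ref{cor:iff}, the two models in fact behave alike. Uniform consistency is impossible for $\gamma\le2$. For $2<\gamma<3$ the required sample size has order $K^2\log K$. For $3\le\gamma\le4$ the condition $T/K^{5-\gamma}\to\infty$ is necessary and sufficient.

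We turn to exact recovery and to the estimation of $A$. Let $\hat A_{ij}^z$ be the proportion of the groups labeled $i$ by $z$ that contain $j$, with $\hat A_{ij}^z=0$ if there are no such groups.

\begin{cor}\label{cor:est}
Under $H_1$--$H_3$, in either model,
\[
\max_{i\in\I,\ j\le n}\big|\hat A_{ij}^{\tilde z}-A_{ij}\big|
=O_p\Big(\sqrt{\frac{d\log n}{N}}+\frac{\log n}{N}+K(dK+\iota)e^{-J_c}\Big).
\]
If $T\to\infty$ and $J_c\ge3\log T$, then $\PP(\tilde z=z_*)\to1$. This is the case whenever \eqref{old0} holds.
\end{cor}

In particular, the entrywise consistency obtained in Theorems 4 and 6 of \citet{he2024} holds for $\tilde z$ as soon as $N/\log n\to\infty$ and $J_c-2\log K\to\infty$.

\subsection{Consistency of the maximum profile likelihood estimator}\label{sec:profile}

Let $L_G(A|z)$ be the log-likelihood of the data when the labels are $z$, and let $L_G(z)=L_G(\hat A^z|z)$. The estimator $\hat z$ of \citet{he2024} maximizes $L_G(z)$ over feasible $z\in\I^T$. Lemma \ref{lem:pairs} also improves the guarantee for this estimator.

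\begin{thm}\label{thm:profile}
Under $H_1$--$H_3$, in either model, the maximum profile likelihood estimator satisfies
\[
\frac{T_e}{T}\le C\Big(Ke^{-c\,dvn/K}+\frac{K^2}{dvT}\Big)
\]
with probability at least $1-2K^2d^{cN}-2^{-nK}$. In particular, $T_e/T=o_p(1)$ if $dvT/K^2\to\infty$ and $dvn/(K\log K)\to\infty$.
\end{thm}

Compared with \eqref{old1}, the requirement on $T$ is smaller by a factor $K^2\log T$, and the requirement on $n$ is smaller by a factor of at least $K^5(\log T)^2/v$.

\subsection{Algorithm}\label{sec:fast}

In the asymmetric model, a group that contains exactly one member of $V_0$ reveals its label. Call it a \textit{solo group} of that member. Such groups are the starting point of the identifiability proof of \citet{he2024}. Under $H_4$ they are common, and they can serve as training sets.

\medskip\noindent\textbf{Algorithm 1 (Pairwise comparison)}
\begin{itemize}
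\item[1.] For distinct $i,k\in V_0$ with at least two solo groups each, let $b+1$ be the smaller of their numbers of solo groups. Let $B_i$ and $B_k$ consist of their first $b$ solo groups, and let $u_i$ and $u_k$ be their last solo groups.
\item[2.] For each group $t$ containing $i$ and $k$, compute the statistic $W^t_{ik}$ of the design with training sets $B_i,B_k$ and the single pair $(t,u_k)$, tagged $(i,k)$. Put $W^t_{ik}=0$ if $i$ or $k$ has fewer than two solo groups.
\item[3.] Label group $t$ by a member $i\in V_0$ of the group with $W^t_{ik}>W^t_{ki}$ for all its other members $k\in V_0$. If there is none, use any member of $V_0$ in the group.
\end{itemize}
The weights $w_\theta$ do not change once $\theta<1/(2b)$. Hence only $O(\log T)$ values of $r$ matter in \eqref{W}, and the running time is polynomial in $n$ and $T$.

\begin{thm}\label{thm:fast}
In the asymmetric model under $H_1$--$H_4$, Algorithm 1 satisfies
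\[
\EE\,T_e/T\le C\,dK\big(e^{-S_c}+e^{-cN}\big),
\]
where $c$, $C$ and $N_0$ may also depend on $c_0$.
\end{thm}

In this model, Algorithm 1 is therefore consistent under the sufficient condition of Corollary \ref{cor:iff}, with a possibly smaller $c$, provided that $N\to\infty$.

\section{THE HUB MODEL WITH UNKNOWN HUB SET}\label{sec:unknown}

Now suppose that neither $V_0$ nor $K$ is known. An assignment may use any of the $n$ nodes as a label, and also the label $0$ if $\iota=1$. Let $V(z)$ be the set of nonzero labels used by $z$. Let $W^\circ(z,z')$ be the statistic of $\mathcal D(z,z')$ with $j$ running over all nodes. For two assignments with $h=\dist(z,z')$ and $\nu=|V(z')\setminus V(z)|$, define
\[
\pen(z'|z)=\log\binom Th+\nu\log n+h\log\big(|V(z)|+\nu+1\big)+3\log(T+1).
\]
This is a code length for $z'$ given $z$, in the spirit of \citet{barron1991}. We \textit{accept} $z$ if it is feasible and $W^\circ(z',z)<\pen(z'|z)$ for every $z'$. The estimated hub set $\widehat V_0$ is $V(z)$ for an accepted $z$ with the smallest $|V(z)|$, and is empty if nothing is accepted. This procedure is again an exhaustive search without tuning parameters.

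\begin{thm}\label{thm:select}
There are constants $c$ and $C$ such that, in either model, $H_1$--$H_3$ and
\begin{equation}\label{selcond}
S_c\ge C\Big(\log K+\frac{\log n}{N}\Big)
\end{equation}
imply $\PP(\widehat V_0\ne V_0)\le C/T+n^2d^{cN}$.
\end{thm}

Selection is thus consistent under \eqref{selcond} when $T,n\to\infty$ and $N\log(1/d)\ge(3/c)\log n$. On the event $\widehat V_0=V_0$, the tournament estimator computed with $\widehat V_0$ equals $\tilde z$. Its risk therefore exceeds the bound of Theorem \ref{thm:upper} by at most $C/T+n^2d^{cN}$.

\section{SUMMARY AND DISCUSSION}

Under $H_1$--$H_3$, with $d$ small and $N$ above a constant, the difficulty of recovering hub labels is governed by the number $dK$ of competing hub set members in a group and by the exponent in \eqref{SJ}. We proved upper and lower bounds of this form for both models. The same tools gave weaker conditions for the profile likelihood estimator, a polynomial-time algorithm for the asymmetric model under $H_4$, and consistent hub set selection.

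Several questions remain. We have not identified the exact constants in the exponent. We do not know whether the minimax rate can be attained in polynomial time when $dK\to\infty$ or when the null component is present. We do not claim that the conditions of Theorems \ref{thm:profile} and \ref{thm:select} are necessary, and Theorem \ref{thm:select} says nothing about the penalized likelihood method of \citet{he2024}. Our proofs use $H_2$, which the earlier results of \citet{zhao2020} do not assume.

We close with related work on clustering. \citet{zhang2016} obtained exponential minimax rates for the stochastic block model. Two devices used here come from that line of work: a union bound organized by Hamming distance, and a lower bound through a single label. \citet{ndaoud2022} showed for two Gaussian components that the cost of learning the centers remains after all other labels are revealed, and our lower bound uses the same reduction. \citet{even2024} found the information threshold for Gaussian mixtures with many components, and \citet{even2025} treat sparse Gaussian mixtures up to logarithmic factors. For binary data, \citet{nst2022} and \citet{braun2022} study high-dimensional bipartite block models. Their signal-to-noise ratio has the form of our $d^2\ell^2N/n$, and the bounds of \citet{braun2022} match up to a factor that depends on the number of communities. \citet{lyu2024} prove exact recovery by a spectral method in latent class models. These papers recover a partition up to relabeling. In the hub model each group also supplies a set of candidate labels, as in learning from partial labels \citep{cour2011}, which accounts for the factor $dK$ and the term $N\log(1/d)$. Our bounds need no rank or eigenvalue condition on $A$, and their constants do not depend on $K$. The statistic \eqref{W} combines thresholded sign weights, familiar from sparse classification \citep{donoho2008}, with self-normalization under symmetry \citep{efron1969}.

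\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

Throughout, $m=dN$ and $\mu=\min\{m,1\}$. We take $d_0$ small enough that $\smax d\le1/2$, $4\smax d\le\sqrt d$ and $d\le\min\{\smin,1/2\}$. We take $N_0\ge16/\cmin$, and enlarge it where indicated.

\section{Proofs in Section \ref{sec:minimax}}

We use the following case of the generalized H\"older inequality of \citet{finner1992}. Let $f_1,\dots,f_q$ be nonnegative functions of a finite family of independent random variables, and suppose that each variable enters at most $M\ge1$ of the functions. Then
\begin{equation}\label{finner}
\EE\prod_{e}f_e\le\prod_{e}\big(\EE f_e^M\big)^{1/M}.
\end{equation}

Lemma \ref{lem:test} rests on a bound for one node and one pair of classes. Let $r_0$ be the smallest positive integer with $2^{-r_0}\le\tau/(4\smax)$.

\begin{lemmaS}
Let $\theta=2^{-r_0}$, $\beta N\le b\le\cmax N$, $\smin\le s'\le s\le\smax$ and $\delta=s-s'$. Let $X\sim\mathrm{Bin}(b,sd)$ and $Y\sim\mathrm{Bin}(b,s'd)$ be independent, let $w=w_\theta(X,Y)$, and put
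\[
\Psi=\EE\exp\big\{\cmax m\,(-\lambda\delta w+6\smax\lambda^2w^2)\big\}.
\]
There are positive constants $\lambda_0\le1$, $c_1\le1/2$, $c_2$ and $C_2$, which may also depend on $\beta$, such that for $0<\lambda\le\lambda_0$,
\begin{align}
\log\Psi&\le C_2\lambda^2m\mu e^{-c_1m}&&\text{for all }\delta\ge0,\label{psi1}\\
\log\Psi&\le-c_2\lambda m\mu&&\text{if }\delta\ge\tau.\label{psi2}
\end{align}
\end{lemmaS}

\begin{proof}[Proof of Lemma S1]
Let $\pi_\pm=\PP(w=\pm1)$. Suppose that $|\alpha|,|\alpha'|\le2$ and $\alpha s+\alpha's'\le-\theta\smin$. Since $e^u-1\le u+u^2$ for $|u|\le1$, we have for $0<\eta\le1/2$
\[
\PP(\alpha X+\alpha'Y\ge0)\le\EE e^{\eta(\alpha X+\alpha'Y)}\le\exp\{bd(-\eta\theta\smin+8\smax\eta^2)\}.
\]
For a small constant $\eta$, the right side is at most $e^{-2c_1m}$ with some $c_1\in(0,1/2]$. Now $w=1$ exactly when $(1-\theta)X>(1+\theta)Y$, and $w=-1$ exactly when $(1-\theta)Y>(1+\theta)X$. The bound applies to $\{w=-1\}$ always, to $\{w=1\}$ if $\delta\le\theta\smin$, and to $\{w\ne1\}$ if $\delta\ge\tau$. Indeed, the corresponding values of $\alpha s+\alpha's'$ are $-\delta-\theta(s+s')$, $\delta-\theta(s+s')$ and $-\delta+\theta(s+s')$. Also $\pi_\pm\le\EE(X+Y)\le Cm$. Therefore
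\begin{equation}\label{pis}
\begin{gathered}
\pi_-\le C\mu e^{-2c_1m},\qquad
\pi_+\le C\mu e^{-2c_1m}\ \text{ if }\delta\le\theta\smin,\\
1-\pi_+\le e^{-2c_1m}\ \text{ if }\delta\ge\tau.
\end{gathered}
\end{equation}
For integers $b\ge u>u'\ge0$,
\[
\frac{\PP(X=u',Y=u)}{\PP(X=u,Y=u')}=\Big(\frac{s'(1-sd)}{s(1-s'd)}\Big)^{u-u'}\le\frac{s'}{s}.
\]
Since $w_\theta$ is antisymmetric, it follows that
\begin{equation}\label{sign}
\pi_+-\pi_-\ge(\delta/\smax)\,\pi_+\ge0 .
\end{equation}

Put $x=\cmax m\lambda\delta$ and $y=6\cmax\smax m\lambda^2$. Then
\begin{equation}\label{split}
\Psi-1=(\pi_+-\pi_-)(e^{y-x}-1)+2\pi_-(e^y\cosh x-1).
\end{equation}
Choose $\lambda_0$ so small that $2(x+y)\le c_1m$ and $6\smax\lambda_0\le\theta\smin$. Then
\[
e^y\cosh x-1\le(x^2+y)e^{x+y}\le C\lambda^2m(1+m)e^{c_1m/2}\le C\lambda^2me^{c_1m}.
\]
By \eqref{pis}, the second term of \eqref{split} is at most $C\lambda^2m\mu e^{-c_1m}$. By \eqref{sign}, the first term can be positive only if $\delta<6\smax\lambda\le\theta\smin$. In that case it is at most $\pi_+ye^y\le C\lambda^2m\mu e^{-c_1m}$. This proves \eqref{psi1}.

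Let $\delta\ge\tau$. Then $y\le x/2$, because $6\smax\lambda\le\theta\smin\le\tau/4$. By \eqref{pis} and \eqref{sign}, $\pi_+-\pi_-\ge c\mu$. If $\lambda m\le1$, then $1-e^{y-x}\ge c\lambda m$, and \eqref{split} gives
\[
\Psi-1\le-c\lambda m\mu+C\lambda^2m\mu .
\]
This yields \eqref{psi2} after decreasing $\lambda_0$. If $\lambda m>1$, then $m>1/\lambda_0$ and $x\ge\tau$, and
\[
\Psi\le e^{-x/2}+e^{-2c_1m+x+y}\le e^{-x/2}\big(1+e^{-c_1m}\big).
\]
Decrease $\lambda_0$ so that $e^{-c_1/\lambda_0}\le\tau/4$. Then $\log\Psi\le-x/4$, which again gives \eqref{psi2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
(a) Given the training groups, the differences $G_j^{(t)}-G_j^{(t')}$ are independent and symmetric. This is true whether or not $j$ is a follower. Given also all $|\xi_{ej}|$, the sum $\sum\xi_{ej}$ is thus a sum of $\sum\xi_{ej}^2$ independent random signs. Hoeffding's inequality gives $\PP(W_\theta\ge x)\le e^{-x}$ for each $\theta$. Hence $\PP(W\ge x)\le\sum_{r\ge1}e^{-x-r}\le e^{-x}$.

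(b) Take $\theta=2^{-r_0}$ and $0<\lambda\le\lambda_0$. Maximizing a quadratic in $\lambda$ shows that
\[
W+r_0\ge W_\theta\ge\sum_{e,j}\big(\lambda\xi_{ej}-\lambda^2\xi_{ej}^2/2\big).
\]
Fix a follower $j$ and condition on the training groups. The $\xi_{ej}$ are then independent over $e$, because the pairs are disjoint. For a pair $e$ with tag $(i,k)$, write $w=w_\theta(X_{ij},X_{kj})$ and $\delta=s_{ij}-s_{kj}$. The conditional mean of $\xi_{ej}$ is $d\delta w$, and that of $\xi_{ej}^2$ is at most $2\smax dw^2$. Since $e^{u+u^2/2}\le1+u+3u^2$ for $|u|\le1$, the conditional mean of $\exp(-\lambda\xi_{ej}+\lambda^2\xi_{ej}^2/2)$ is at most
\[
f_{ej}=\exp\big\{d(-\lambda\delta w+6\smax\lambda^2w^2)\big\}.
\]
The counts $X_{ij}$ are independent over $i$. Each enters at most $M=\cmax N$ of the functions $f_{ej}$, since every pair whose tag contains $i$ uses a different group of class $i$. Exchanging $i$ and $k$ changes the signs of both $\delta$ and $w$. Hence $\EE f_{ej}^M$ is the quantity $\Psi$ of Lemma S1, with difference $|\delta|$.

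At least one of $i,k$ lies in $V_0$. By $H_3$, each pair therefore has at least $\ell$ followers with $|\delta|\ge\tau$. Apply \eqref{finner} for each $j$, multiply over the independent columns $j$, and use \eqref{psi1} and \eqref{psi2}. This gives
\[
\log\EE e^{-W_\theta}\le\frac{q\lambda d\mu}{\cmax}\big(-c_2\ell+C_2\lambda ne^{-c_1m}\big).
\]
Choose $\lambda=\min\{\lambda_0,c_2/(2C_2)\}\cdot\min\{1,(\ell/n)e^{c_1m}\}$. Then
\[
\log\EE e^{-W_\theta}\le-c\,q\,d\ell\,\mu\min\Big\{1,\frac\ell ne^{c_1m}\Big\}
\le-c\,q\,d\ell\min\Big\{1,\frac\ell n(e^{c_1m}-1)\Big\}.
\]
The last step is immediate for $m\ge1$. For $m<1$ it follows from $\ell\le n$ and $e^{c_1m}-1\le m$. Thus $\EE e^{-W}\le e^{r_0}e^{-qS_c}$.

Finally, let the sums also include $j\in V_0$, and consider a pair with tag $(i,k)$. If $j=i$, then $X_{ij}=b\ge X_{kj}$ and $G_j^{(t)}=1$, so $\xi_{ej}\in\{0,1\}$. The same conclusion holds if $j=k$, as both factors of $\xi_{ej}$ are then nonpositive. For these terms $\lambda\xi_{ej}-\lambda^2\xi_{ej}^2/2\ge0$, and we discard them. If $j\notin\{i,k\}$, then $H_2$ applies to $A_{ij}$ and $A_{kj}$, and the term is bounded as above. Each pair still has at most $n$ terms, so the final bound is unchanged.
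\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
The argument allows the nonzero labels of $z$ to be arbitrary nodes, as needed in Section \ref{sec:unknown}. Let $\kappa=\cmax/\cmin$. For each label $k$ used by $z$, let $\phi(k)\in\I$ be a most frequent true label among the groups that $z$ labels $k$. Call group $t$ a \textit{stray} if $z_*^{(t)}\ne\phi(z^{(t)})$, and let $u$ be the number of strays. We first show that $\dist(z,z_*)\le6\kappa u$ by counting errors class by class.

Call class $i$ \textit{missed} if $\phi^{-1}(i)$ is empty, and \textit{split} if $|\phi^{-1}(i)|\ge2$. A missed class consists of strays, so at most $u/(\cmin N)$ classes are missed. Since $z$ uses at most $|\I|$ labels, there are no more split classes than missed ones. Together these classes contain at most $2\kappa u$ groups.

Every other class $i$ has $\phi^{-1}(i)=\{k\}$ for some $k$, and its strays are exactly its groups not labeled $k$. If $k=i$, its errors are its strays. If $k\notin\{0,i\}$, admissibility implies that at least half of its groups are strays. Classes of these two kinds contain at most $2u$ errors.

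There remains at most one class $i\ne0$ with $\phi^{-1}(i)=\{0\}$. If it exists, then $\iota=1$, and class $0$ is missed, is split, or has $\phi^{-1}(0)=\{k\}$ with $k\ne0$. In the first two cases some class is missed. In the third, at least half of the groups of class $0$ are strays. In all cases $u\ge\cmin N/2$, so class $i$ has at most $2\kappa u$ groups. Hence $\dist(z,z_*)\le(4\kappa+2)u\le6\kappa u$.

Among the groups that $z$ labels $k$, take a maximal collection of disjoint pairs whose two members have different true labels. The unpaired groups share one true label, so the number of paired groups is at least the number of strays labeled $k$. Over all $k$ this gives at least $u/2$ pairs. Now draw each $B_i$ uniformly from the subsets of size $b$ of class $i$, independently over $i$. As $b\le t_{i*}/2$, each pair avoids the training sets with probability at least $1/4$. Some choice of training sets therefore leaves at least $u/8\ge\dist(z,z_*)/(48\kappa)$ pairs.
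\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For $i\in\I$ and any node $k\ne i$,
\begin{equation}\label{half}
\PP(k\text{ is in more than half of the groups of class }i)\le2^{t_{i*}}(\smax d)^{t_{i*}/2}\le d^{\cmin N/4}.
\end{equation}
Let $\mathcal E$ be the event that this happens for no $i\in\I$ and $k\in V_0\setminus\{i\}$. Then $\PP(\mathcal E^c)\le2K^2d^{\cmin N/4}$, and on $\mathcal E$ every feasible $z\in\I^T$ is admissible. A probability is at most its square root, and $\cmin N\ge16$. Hence
\begin{equation}\label{Ec}
\PP(\mathcal E^c)\le\sqrt2\,Kd^{\cmin N/8}\le\sqrt2\,dK\,d^{\cmin N/16}.
\end{equation}

One of $W(\tilde z,z_*)$ and $W(z_*,\tilde z)$ is at least as large as the other, and both assignments are feasible. Therefore
\[
T_e\le\max\{\rad(\tilde z),\rad(z_*)\}=\rad(z_*).
\]

Fix an admissible $z$ with $\dist(z,z_*)=h\ge1$. The design $\mathcal D(z,z_*)$ satisfies the condition of Lemma \ref{lem:test}(a). The design $\mathcal D(z_*,z)$ satisfies those of Lemma \ref{lem:test}(b) with $\beta=\cmin/3$, and it has at least $ch$ pairs by Lemma \ref{lem:pairs}. So for $x\ge0$,
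\[
\PP\big(W(z,z_*)\ge W(z_*,z)\big)\le\PP\big(W(z,z_*)\ge x\big)+\PP\big(W(z_*,z)\le x\big)\le e^{-x}+Ce^{x-hS_c}.
\]
Taking $x=hS_c/2$ and decreasing $c$, we obtain the bound $Ce^{-hS_c}$.

This event depends only on the follower columns. Feasibility of $z$ depends only on the columns in $V_0$, so the two are independent. A wrong label $k\ne0$ is feasible for a given group with probability at most $\smax d$, independently over groups, while the label $0$ is always feasible. Thus
\[
\sum_{z:\ \dist(z,z_*)=h}\PP(z\text{ is feasible})\le\binom Th(\smax dK+\iota)^h .
\]
With $\bar h=T(\smax dK+\iota)e^{-S_c}$, it follows that
\[
\PP\big(\mathcal E,\ \rad(z_*)=h\big)\le C\,\bar h^{\,h}/h!\,,\qquad h\ge1 .
\]
If $\bar h\le1$, then $\EE[\rad(z_*)1(\mathcal E)]\le Ce\bar h$. If $\bar h>1$, use $\bar h^{\,h}/h!\le e^{-h}$ for $h>e^2\bar h$ to get $\EE[\rad(z_*)1(\mathcal E)]\le e^2\bar h+C\sum_hhe^{-h}\le C\bar h$. Hence $\EE\,T_e/T\le C\bar h/T+\PP(\mathcal E^c)$, and \eqref{Ec} completes the proof.
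\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $p_0=\smin d$ and $p_1=(\smin+\tau)d\le1/2$. We bound the Bayes risk under two priors supported on $H_1$--$H_3$. Under both, $A_{ik}=p_0$ for all $k\in V_0\setminus\{i\}$. If any parameter satisfies $H_2$ and $H_4$, then $p_0\le c_0/K$, so both priors also satisfy $H_4$.

\medskip\noindent\textit{Step 1: the first prior.}
Let $D=\lfloor(n-K)/\ell\rfloor$. Since $n\ge K(\ell+1)$, we have $D\ge K$ and $D\ge n/(4\ell)$. Fix $\ell$ disjoint blocks of $D$ followers. Independently for each block, draw a uniform injection $\sigma$ from $V_0$ into the block and set $A_{i,\sigma(i)}=p_1$. All other off-diagonal entries equal $p_0$. Then $H_2$ and $H_3$ hold.

Let $\alpha=\min\{(1-\cmin)/2,(\cmax-1)/16\}$ and assume $N\ge1/\alpha$. Give each label in $\I$ a fixed set of $\lfloor(1-\alpha)N\rfloor\ge\cmin N$ groups. The other groups are called \textit{free}, and their number lies between $\alpha T$ and $2\alpha T$. Independently of $A$, label them uniformly among all assignments to $V_0$ that keep every class size at most $\cmax N$. A hub with no room for a further group already holds more than $(\cmax-1)N$ free groups. The number of such hubs is never more than $2\alpha|\I|/(\cmax-1)\le K/4$. In particular, the free groups can be labeled one at a time, so the prior is well defined. It satisfies $H_1$.

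Fix a free group $t$ and reveal the labels of all other groups. Then $z_*^{(t)}$ is uniform on a set of $K'\ge3K/4$ hubs. Condition also on the columns in $V_0$, which are independent of the injections. Now $z_*^{(t)}$ is uniform on the set $\mathcal C$ of those among the $K'$ hubs that appear in group $t$. Given only the other labels,
\begin{equation}\label{cand}
|\mathcal C|-1\sim\mathrm{Bin}(K'-1,p_0),\qquad K'-1\ge K/4 .
\end{equation}
Let $P_i$ be the conditional law of all follower columns when $z_*^{(t)}=i$, with the injections integrated out.

\medskip\noindent\textit{Step 2: $\KL(P_i,P_k)\le S_C$ for all $i,k\in\mathcal C$.}
Let $Y$ denote the follower entries of the groups other than $t$. Its law does not depend on $z_*^{(t)}$, and the injections of different blocks are independent given $Y$. Fix a block, and for $j$ in it put
\[
\gamma_{ij}=\PP(\sigma(i)=j\mid Y),\qquad
\zeta_j=\frac{(p_1-p_0)(G_j^{(t)}-p_0)}{p_0(1-p_0)} .
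\]
Under $P_i$ and given $Y$, the entries of group $t$ in this block have density $1+\sum_j\gamma_{ij}\zeta_j$ with respect to the product of Bernoulli$(p_0)$ laws. This density is at least $1/2$, because $\zeta_j\ge-1/2$. Under the product law the $\zeta_j$ are independent and centered, with variance at most $Cd$. The chi-squared divergence between the conditional laws for $i$ and $k$ is therefore at most $Cd\sum_j(\gamma_{ij}-\gamma_{kj})^2$. Since $\KL\le\chi^2$, the chain rule over the $\ell$ identically distributed blocks gives
\begin{equation}\label{kl}
\KL(P_i,P_k)\le Cd\ell\,\max_{i'\in V_0}\ \EE\sum_j(\gamma_{i'j}-1/D)^2 .
\end{equation}

For any $i\in V_0$ we have $\sum_j(\gamma_{ij}-1/D)^2\le1$. To get a second bound, generate $\sigma$ as follows. Draw a uniform injection $\sigma_0$ and an independent uniform element $U$ of the block, and compose $\sigma_0$ with the transposition of $\sigma_0(i)$ and $U$. The result is a uniform injection with $\sigma(i)=U$. Given $\sigma_0$, let $Q_j$ be the law of the part of $Y$ in this block when $U=j$, and let $\bar Q=D^{-1}\sum_jQ_j$. The injections for two values of $U$ differ at no more than three hubs. They give matrices that differ in at most six entries, each of which governs at most $\cmax N$ observations. Hence
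\[
\chi^2(Q_j,Q_{j'})\le(1+Cd)^{6\cmax N}-1\le e^{Cm}-1 .
\]
The posterior probability of $U=j$ given $Y$ and $\sigma_0$ is $Q_j(Y)/(D\bar Q(Y))$, and its conditional mean given $Y$ is $\gamma_{ij}$. By Jensen's inequality and the convexity of $\chi^2$ in its second argument,
\[
\EE\sum_j(\gamma_{ij}-1/D)^2\le\frac1{D^2}\,\EE\sum_j\chi^2(Q_j,\bar Q)\le\frac{e^{Cm}-1}{D}\le\frac{4\ell}{n}\big(e^{Cm}-1\big).
\]
With \eqref{kl}, this proves $\KL(P_i,P_k)\le\Delta$, where $\Delta=S_C$.

\medskip\noindent\textit{Step 3: the risk under the first prior.}
We use two standard testing bounds \citep[Chapter 2]{tsybakov2009}. Suppose $M\ge2$ equally likely laws have pairwise Kullback--Leibler divergences at most $\Delta$. The error probabilities under any two of them sum to at least $e^{-\Delta}/2$, so the Bayes error is at least $e^{-\Delta}/4$. By Fano's inequality it is also at least $1-(\Delta+\log2)/\log M$. If $M\ge4e^{2\Delta}$, the second bound is at least $1/2$. Otherwise the first is at least $Me^{-3\Delta}/16$. For every value of $|\mathcal C|\ge1$, the conditional error probability for group $t$ is thus at least
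\[
\tfrac1{16}\min\big\{1,(|\mathcal C|-1)e^{-3\Delta}\big\}.
\]
For a binomial variable $Z$ and $0<x\le1$,
\[
\EE\min\{1,xZ\}\ge1-\EE e^{-xZ}\ge1-\exp\{-(1-e^{-x})\EE Z\}\ge c\min\{1,x\EE Z\}.
\]
Use \eqref{cand} and sum over the at least $\alpha T$ free groups. After increasing $C$, we obtain
\begin{equation}\label{low1}
R\ge c\min\{1,dKe^{-S_C}\}.
\end{equation}

\medskip\noindent\textit{Step 4: the second prior.}
Partition the groups into fixed sets $U_i$, $i\in\I$, of sizes $\lfloor N\rfloor$ or $\lceil N\rceil$. These sizes satisfy $H_1$ because $N\ge1/\alpha$. Fix one matrix $A^\circ$ from Step 1, and draw a uniform permutation $\psi$ of $V_0$. For $i\in V_0$, the groups in $U_i$ receive label $\psi(i)$, and $A_{\psi(i),j}=A^\circ_{ij}$ for all followers $j$. If $\iota=1$, the groups in $U_0$ are hubless and row $0$ is that of $A^\circ$.

The law of the follower columns does not depend on $\psi$. The columns in $V_0$ have the same likelihood under every $\psi$ that gives a feasible assignment. So the posterior is uniform on these feasible permutations.

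Fix $i\in V_0$ and $t\in U_i$. Call $i'\in V_0\setminus\{i\}$ a \textit{partner} under $\psi$ if all groups in $U_i$ contain $\psi(i')$ and all groups in $U_{i'}$ contain $\psi(i)$. Suppose the estimator labels group $t$ by $k$. Map each feasible $\psi$ that has $\psi(i)=k$ and has a partner to the permutation obtained by exchanging its values at $i$ and at its smallest partner. The image $\psi'$ is feasible and has $\psi'(i)\ne k$. The map is injective, because the partner can be recovered as $\psi'^{-1}(k)$. Therefore
\[
\PP(t\text{ is labeled correctly and a partner exists})\le\PP(t\text{ is mislabeled}),
\]
and so $\PP(t\text{ is mislabeled})\ge\frac12\PP(\text{a partner exists})$. Given $\psi$, the $K-1$ possible partner events involve disjoint entries of the data and are independent. Each has probability at least $p_0^{2N+2}\ge d^{CN}$. At least half of the groups have a hub, so
\begin{equation}\label{low2}
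R\ge c\min\{1,Kd^{CN}\}\ge c\min\{1,dKe^{-CN\log(1/d)}\}.
\end{equation}
The larger of the bounds \eqref{low1} and \eqref{low2} is the bound in the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Here $dK$ is bounded away from $0$ and $\infty$, and $N\log(1/d)\to\infty$. By Theorems \ref{thm:upper} and \ref{thm:lower}, $S_c\to\infty$ is sufficient and $S_C\to\infty$ is necessary. The statement $S_a\to\infty$ is exactly \eqref{iff}. If $dN$ is bounded, then $S_a\asymp d^2\ell^2N/n$ for every fixed $a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:est}]
As in the proof of Theorem 4 of \citet{he2024}, changing first the denominator and then the numerator of the sample proportion gives
\[
|\hat A_{ij}^{\tilde z}-\hat A_{ij}^{z_*}|\le2T_e/t_{i*}\le CKT_e/T .
\]
This also holds if $\tilde z$ does not use label $i$, since then $T_e\ge t_{i*}$. By Theorem \ref{thm:upper}, the right side is $O_p(K(dK+\iota)e^{-J_c})$. Bernstein's inequality and a union bound over at most $n^2$ entries give $\max_{i,j}|\hat A_{ij}^{z_*}-A_{ij}|=O_p(\sqrt{d\log n/N}+\log n/N)$. This proves the first claim.

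Next, $\PP(\tilde z\ne z_*)\le\EE\,T_e\le CT^2e^{-J_c}$, which proves the second. Suppose that \eqref{old0} holds. Its first condition implies $T\to\infty$, $dN\ell/n\to\infty$ and $N/\log T\to\infty$. In particular $S_c=c\,d\ell$ eventually. Its second condition implies $d\ell/\log T\to\infty$. Hence $J_c/\log T\to\infty$.
\end{proof}

\section{Proofs in Sections \ref{sec:profile} and \ref{sec:fast}}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
Fix an admissible $z\in\I^T$ with $\dist(z,z_*)=h$. For each label $k$ used by $z$, let $t_k$ be its number of groups and let $\bar A_{kj}=\EE\hat A^z_{kj}$. As in \citet{choi2012} and \citet{he2024}, write
\[
L_G(z)=L_G(\bar A|z)+Q,\qquad Q=\sum_{k,j}t_k\KL(\hat A^z_{kj},\bar A_{kj}),
\]
where $\KL$ is now the divergence between Bernoulli laws. Terms with $\bar A_{kj}=1$ vanish almost surely. Let $\Lambda=L_G(\bar A|z)-L_G(A|z_*)$. Since $L_G(z_*)\ge L_G(A|z_*)$, the Markov and Cauchy--Schwarz inequalities give
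\begin{equation}\label{cs}
\PP\big(L_G(z)\ge L_G(z_*)\big)\le\EE e^{(\Lambda+Q)/4}\le\big(\EE e^{\Lambda/2}\big)^{1/2}\big(\EE e^{Q/2}\big)^{1/2}.
\end{equation}

Theorem 1 of \citet{hoeffding1963}, applied to both tails, shows that $\PP(t_k\KL(\hat A^z_{kj},\bar A_{kj})\ge x)\le2e^{-x}$. It does not require the summands to have equal means. Integrating, each of the independent terms of $Q$ contributes a factor of at most $3$ to $\EE e^{Q/2}$. So $\EE e^{Q/2}\le3^{2nK}$.

The quantity $\EE e^{\Lambda/2}$ is a product of Hellinger affinities of Bernoulli laws, and hence
\[
\EE e^{\Lambda/2}\le\exp\Big\{-\frac12\sum_{t,j}\Big(A_{z_*^{(t)},j}^{1/2}-\bar A_{z^{(t)},j}^{1/2}\Big)^2\Big\}.
\]
Take a pair of $\mathcal D(z_*,z)$. Its two groups use the same row of $\bar A$ and have distinct true labels $i$ and $k$, say with $i\in V_0$. They contribute to the double sum at least
\[
\frac12\sum_{j\in V_i}\big(A_{ij}^{1/2}-A_{kj}^{1/2}\big)^2\ge\frac{\tau^2d\ell}{8\smax}.
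\]
By Lemma \ref{lem:pairs}, the right side of \eqref{cs} is at most $3^{nK}e^{-c_3d\ell h}$ for a constant $c_3>0$.

There are at most $(eTK/h)^h$ assignments at distance $h$ from $z_*$. Put
\[
h_0=\max\big\{e^2TKe^{-c_3d\ell/2},\ 4nK/(c_3d\ell)\big\}.
\]
For $h\ge h_0$ we have $(eTK/h)^h3^{nK}e^{-c_3d\ell h}\le e^{-h}(3/e^2)^{nK}$. Summing over $h$, the probability that some admissible $z$ at distance at least $h_0$ has $L_G(z)\ge L_G(z_*)$ is at most $2^{-nK}$. On the event $\mathcal E$ from the proof of Theorem \ref{thm:upper}, the maximizer $\hat z$ is admissible. Since $\ell=vn/K$, the stated bound follows. For the last assertion, note that $dvT/K^2\to\infty$ implies $N/K\to\infty$, so that $K^2d^{cN}\to0$, and that the condition on $n$ implies $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
A group of class $i$ is solo with probability $\prod_{k\in V_0\setminus\{i\}}(1-A_{ik})\ge e^{-2c_0}$, independently over groups. Let $\beta=\cmin e^{-2c_0}/4$. Fix a group $t$ with true label $i$ and a hub $k\ne i$. Let $\mathcal F$ be the event that $i$ and $k$ each have at least $\beta N+1$ solo groups other than $t$. This event is independent of group $t$, and for $N\ge N_0$ the Chernoff bound gives $\PP(\mathcal F^c)\le2e^{-cN}$.

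Condition on the columns in $V_0$, and suppose that $\mathcal F$ holds and $G_k^{(t)}=1$. The two designs are then fixed, and the follower columns keep their law. The design of $W^t_{ki}$ satisfies the condition of Lemma \ref{lem:test}(a), because $t$ and $u_i$ both lie in class $i$. The design of $W^t_{ik}$ satisfies those of Lemma \ref{lem:test}(b) with $q=1$. As in the proof of Theorem \ref{thm:upper}, the conditional probability that $W^t_{ki}\ge W^t_{ik}$ is at most $Ce^{-S_c}$. Therefore
\[
\PP\big(G_k^{(t)}=1,\ W^t_{ki}\ge W^t_{ik}\big)\le\smax d\,\big(Ce^{-S_c}+2e^{-cN}\big).
\]
Group $t$ is labeled correctly unless this event occurs for some $k\ne i$. Summing over $k$ and averaging over $t$ completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:unknown}}

\begin{proof}[Proof of Theorem \ref{thm:select}]
For fixed $z$, at most $\binom Thn^\nu(|V(z)|+\nu+1)^h$ assignments $z'$ have given values of $h$ and $\nu$. There are at most $(T+1)^2$ pairs $(h,\nu)$. Hence
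\begin{equation}\label{kraft}
\sum_{z'}e^{-\pen(z'|z)}\le\frac1{T+1}.
\end{equation}
By Lemma \ref{lem:test}(a) and \eqref{kraft}, $z_*$ is accepted with probability at least $1-1/(T+1)$. By \eqref{half}, outside an event of probability $n^2d^{\cmin N/4}$, no node $k$ appears in more than half of the groups of a class $i\ne k$. Suppose that both statements hold and $\widehat V_0\ne V_0$. Then some accepted $z$ lies in the nonrandom set
\[
\mathcal Z=\{z:\ z\text{ is admissible},\ |V(z)|\le K,\ V(z)\ne V_0\}.
\]

Fix $z\in\mathcal Z$, and let $h=\dist(z,z_*)$ and $\nu=|V_0\setminus V(z)|$. Since $|V(z)|\le K$ and $V(z)\ne V_0$, we have $\nu\ge\max\{1,|V(z)\setminus V_0|\}$. All groups of an omitted hub are mislabeled, so $h\ge\nu\cmin N$. In particular $T/h\le(K+1)/\cmin$ and $\log(T+1)\le\log(K+1)+\log(N+1)\le Ch\log K$. Both $\pen(z_*|z)$ and $\pen(z|z_*)$ are therefore at most
\[
h\log\frac{eT}{h}+\nu\log n+h\log(2K+1)+3\log(T+1)\le C_3h\Big(\log K+\frac{\log n}{N}\Big)
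\]
for a constant $C_3$. By Lemmas \ref{lem:test}(b) and \ref{lem:pairs}, $\EE e^{-W^\circ(z_*,z)}\le Ce^{-hS_c}$. If the constant on the right of \eqref{selcond} is at least $2C_3$, Markov's inequality gives
\[
\PP(z\text{ is accepted})\le\PP\big(W^\circ(z_*,z)<\pen(z_*|z)\big)\le Ce^{\pen(z_*|z)-hS_c}\le Ce^{-\pen(z|z_*)}.
\]
By \eqref{kraft}, the sum over $z\in\mathcal Z$ is at most $C/(T+1)$. Adding the three failure probabilities proves the theorem.
\end{proof}

\end{document}
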